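# Volatility estimation for mixed fractional Brownian motion with dependent components: exact minimax risks for $H>1/2$

Claude

*Autonomous unpublished manuscript*

**Abstract.** Lahiri (2016) estimated the volatility of a price driven by $\sigma(B+B^H)$ at rate $N^{-1/2}$ from $N$ equidistant returns, assuming that $B$ and $B^H$ are independent. We determine how far this assumption can be relaxed when $H\in(\frac12,1)$ is known and $\sigma^2$ ranges over a compact interval. Suppose that the two driving noises are Brownian motions in a common filtration, with an unknown correlation process that is $\beta$-Hölder in mean square. Then the rate $N^{-1/2}$ is attainable uniformly if and only if $\beta\ge 1-H$. For $0\le\beta<1-H$ the minimax relative mean squared error is asymptotic to
$$\frac{8(1-H-\beta)^3}{9(H-\frac12)^2}\,\frac1N\Big(\frac{\log N}{\log\log N}\Big)^3 .$$
The case $\beta=0$ allows every adapted correlation. Over all couplings of $B$ and $B^H$, including anticipating ones, the risk is asymptotic to an explicit multiple of $N^{1-2H}$.

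***Keywords:*** mixed fractional Brownian motion; volatility estimator; high frequency data; rough correlation; minimax lower bound; Tricomi–Carlitz polynomials

## 1 Introduction

Mixed fractional Brownian motion (MFBM), studied by Cheridito (2001), is the sum of a Brownian motion $B$ and an independent fractional Brownian motion $B^H$. For the Black–Scholes model driven by MFBM, Lahiri (2016) proposed to estimate the volatility $\sigma^2$ by a normalised quadratic variation. When $H>\frac12$ this estimator is asymptotically normal with variance $2\sigma^4/N$, and neither the rate nor the constant can be improved. Its weak point is the independence assumption. The components are not observed separately, and even a constant correlation between them causes a bias of order $N^{1/2-H}$. This exceeds $N^{-1/2}$ for every $H<1$, including the range $H>\frac34$ in which MFBM is equivalent to Brownian motion.

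For independent components, the estimation and likelihood theory has been developed by Dozzi, Mishura and Shevchenko (2015), Chong and Mies (2025) and Cai and Shang (2026), among others. The work closest to ours is Chong, Delerue and Mies (2025). They identified the bias due to correlation and removed it with lagged quadratic variations. For $H>\frac12$ they recovered the rate $N^{-1/2}$ for the volatility, and they proved lower bounds in a parametric model. They allow unknown $H$ and stochastic volatility, which we do not. However, their coefficient processes, which determine the correlation, must be at least $\frac12$-Hölder in mean. Rougher coefficients are outside their theory.

In this article we find the minimax rate for every Hölder exponent $\beta\in[0,1]$ of the correlation, when $H\in(\frac12,1)$ is known and $\sigma$ is constant. The rate $N^{-1/2}$ persists down to $\beta=1-H$ and no further. Below that threshold the mean squared error is inflated by a factor of order $(\log N/\log\log N)^3$, and we obtain the exact constant. Thus an arbitrary adapted correlation costs only a logarithmic factor. If adaptedness is dropped too, the error $N^{1/2-H}$ becomes unavoidable, and again we obtain the exact constant.

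The logarithmic factor arises as follows. A correlation that oscillates inside each sampling interval can change the variance of the returns while hardly changing their covariances. Its effect at lag $k$ is governed by a polynomial in $1/k$, whose effective degree $m$ is of order $\log N/\log\log N$. On the points $1/k$, such a polynomial can conceal the change up to lags of order $m^3$, but no further.

Section 2 describes the couplings and Section 3 the model and the estimators. Section 4 states the results and Section 5 concludes. The proofs are in the Appendix.

## 2 Recapitulation of MFBM and couplings of its components

Throughout, $H\in(\frac12,1)$ is fixed and $\alpha=H-\frac12$. A *coupling* is a joint law of a standard Brownian motion $B$ and a standard fractional Brownian motion $B^H$ on $[0,1]$. Let $\mathcal C$ be the set of all couplings.

A coupling is *adapted* if $B$ and a two-sided process $W$ are Brownian motions with respect to one filtration $(\mathcal F_t)_{t\in\mathbb R}$, and
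$$B^H_t=c_H\int_{-\infty}^t\big[(t-s)_+^\alpha-(-s)_+^\alpha\big]\,dW_s .$$
Here $c_H>0$ makes $\operatorname{Var}B^H_1=1$. In this case $d[B,W]_t=\rho_t\,dt$ for a progressively measurable process with $|\rho|\le1$. It may depend on the past of both noises, so $(B,B^H)$ need not be Gaussian. For $\beta\in[0,1]$ let $\mathcal A_\beta$ be the set of adapted couplings with
$$\big(\mathbb E(\rho_t-\rho_s)^2\big)^{1/2}\le 2|t-s|^\beta,\qquad 0\le s<t\le1. \tag{1}$$
Every adapted coupling belongs to $\mathcal A_0$.

Let $\gamma_k=\frac12(|k+1|^{2H}-2|k|^{2H}+|k-1|^{2H})$ and $\Gamma_N=(\gamma_{i-j})_{i,j\le N}$. Since $0\le\gamma_k\le C(1+|k|)^{2\alpha-1}$, the operator and Frobenius norms satisfy
$$\|\Gamma_N\|\le CN^{2\alpha},\qquad \|\Gamma_N\|_F^2\le\|\Gamma_N\|\operatorname{tr}\Gamma_N\le CN^{1+2\alpha}. \tag{2}$$
We have $\gamma_k=\frac1{2\pi}\int_{-\pi}^\pi e^{ik\lambda}f_H(\lambda)\,d\lambda$ with
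$$f_H(\lambda)=2\Gamma(2H+1)\sin(\pi H)(1-\cos\lambda)\sum_{j\in\mathbb Z}|\lambda+2\pi j|^{-2H-1}.$$
Put $f_*=\min_{0<\lambda\le\pi}f_H(\lambda)>0$.

## 3 The model and the volatility estimators

We use the model of Lahiri (2016), with the drift parameter set to zero as it is there:
$$S_t=S_0\exp\Big(\sigma(B_t+B^H_t)-\tfrac12\sigma^2(t+t^{2H})\Big).$$
The observations are $S_{j/N}$, $0\le j\le N$, with $S_0>0$ fixed. We assume $\sigma^2\in[v_0,v_1]$, where $0<v_0<v_1<\infty$. Put $\varepsilon=N^{-\alpha}$. The scaled returns are
$$X_j=\sqrt N\log\frac{S_{j/N}}{S_{(j-1)/N}}=\sigma(\xi_j+\varepsilon\eta_j)-\sigma^2d_j .$$
Here $\xi\sim\mathcal N(0,I)$ and $\eta\sim\mathcal N(0,\Gamma_N)$ are the normalised increments of $B$ and $B^H$, and $d$ is a deterministic vector of Euclidean norm $|d|\le\frac32$. The minimax risk over a set $\mathcal K$ of couplings is
$$R_N(\mathcal K)=\inf_{\hat v}\ \sup_{\sigma^2\in[v_0,v_1]}\ \sup_{\mathcal K}\ \mathbb E\Big(\frac{\hat v}{\sigma^2}-1\Big)^2,$$
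where $\hat v$ runs over all measurable functions of the observations.

Our estimators are realised kernels in the sense of Barndorff-Nielsen et al. (2008). Given weights $a_0=1,a_1,\dots,a_L$, set $n=N-L$ and
$$\hat v_a=\frac1{n\Lambda}\sum_{j=1}^n\Big(X_j^2+2\sum_{k=1}^La_kX_jX_{j+k}\Big),\qquad \Lambda=1+\varepsilon^2\Big(1+2\sum_{k=1}^La_k\gamma_k\Big). \tag{3}$$
The sensitivity of $\hat v_a$ to correlation is measured by
$$\Psi(u)=\sum_{k=0}^La_k\,\kappa(k+u)\quad(0\le u\le1),\qquad \kappa(x)=c_H\big(x_+^\alpha-(x-1)_+^\alpha\big).$$

For $\beta<1-H$ we choose the weights as follows. For an integer $m\ge3$ write $K=\lceil m/\log m\rceil$ and $L=m^4$. Take the smallest $m$ with
$$K^m\ge m^4N^{1-H-\beta}. \tag{4}$$
Let $a_k=1$ for $2\le k\le K$, and let $(a_k)_{K<k\le L}$ be the solution of least Euclidean norm of
$$K^{\alpha-j}+\sum_{k=K+1}^La_k\big(k^{\alpha-j}-(k-1)^{\alpha-j}\big)=0,\qquad j=0,\dots,m. \tag{5}$$
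Finally choose $a_1$ so that $\int_0^1\Psi=0$. Call the resulting estimator $\hat v_N$. We shall see that it is well defined for large $N$.

### 3.1 The estimator of Lahiri (2016)

The choice $L=0$ in (3) gives Lahiri's estimator $\hat\sigma^2$. For a constant correlation $\rho$, Lemma 3 below gives
$$\frac{\hat\sigma^2}{\sigma^2}-1=\frac1N\sum_{j=1}^N(\xi_j^2-1)+\frac{2c_H\rho}{H+\frac12}N^{1/2-H}(1+o(1))+o_{L^2}(N^{-1/2}).$$
The middle term is the bias found by Chong, Delerue and Mies (2025).

## 4 Minimax risk under adapted and arbitrary dependence

In all three theorems, $H\in(\frac12,1)$ is known, the model is that of Section 3, and $N\to\infty$.

**Theorem 1.** *Let $0\le\beta<1-H$. Then*
$$R_N(\mathcal A_\beta)\sim V_N:=\frac{8(1-H-\beta)^3}{9(H-\frac12)^2}\,\frac1N\Big(\frac{\log N}{\log\log N}\Big)^3 .$$
*The lower bound already holds over the couplings in $\mathcal A_\beta$ whose correlation is deterministic and bounded by any fixed $\rho_0>0$. The estimator $\hat v_N$ attains the bound. Moreover, $V_N^{-1/2}(\hat v_N/\sigma^2-1)\to\mathcal N(0,1)$ in law along every sequence of volatilities in $[v_0,v_1]$ and couplings in $\mathcal A_\beta$.*

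*Proof.* See Appendix: Lower bound and Appendix: Upper bound. ∎

**Theorem 2.** *Let $1-H\le\beta\le1$. Then $(2+o(1))/N\le R_N(\mathcal A_\beta)\le C/N$.*

*Proof.* See the last paragraph of each of the same two appendices. ∎

**Theorem 3.** *Over all couplings, $R_N(\mathcal C)\sim4f_*N^{1-2H}$.*

*Proof.* See Appendix: Arbitrary couplings. ∎

## 5 Conclusion

For known $H>\frac12$, the rate obtained by Lahiri extends to unknown adapted correlations exactly when their Hölder exponent is at least $1-H$. With $\beta=0$, Theorem 1 gives asymptotic confidence intervals that are valid uniformly over all adapted correlations. Theorem 3 shows that adaptedness is what keeps the loss logarithmic. The lower bounds also apply to any larger model, for instance one with unknown $H$, but we have not proved matching upper bounds there. The case $H<\frac12$ is not treated.

## 6 Appendix

### Notations and background

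Constants $c,C$ do not depend on $N$, $m$, $\sigma$ or the coupling. They may depend on $H,v_0,v_1$ and on auxiliary quantities fixed in a proof. We write $\|\cdot\|_p$ for the norm of $L^p(\mathbb P)$, and $\nabla F(k)=F(k)-F(k-1)$. We use four known results.

**(B1)** (Carlitz, 1958, with parameter $1$.) Let $\mu$ be the probability measure with mass $\mu_k/2$ at each of $\pm k^{-1/2}$, $k\ge1$, where $\mu_k=k^{k-1}e^{-k}/k!\asymp k^{-3/2}$. Its orthonormal polynomials, the Tricomi–Carlitz polynomials, satisfy $p_{-1}=0$, $p_0=1$ and
$$xp_l=(l+2)^{-1/2}p_{l+1}+(l+1)^{-1/2}p_{l-1}.$$

**(B2)** (Paley–Wiener theorem for the Hankel transform; see de Branges, 1968, Section 50, and Holt and Vaaler, 1996, Section 5.) Let $\nu>-1$. The even entire functions $q$ of exponential type at most $1$ with $\int_0^\infty|q|^2y^{2\nu+1}dy<\infty$ are exactly the functions
$$q(y)=y^{-\nu}\int_0^1\psi(t)J_\nu(ty)\,t\,dt,\qquad\psi\in L^2((0,1),t\,dt).$$
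For these, $\int_0^\infty|q|^2y^{2\nu+1}dy=\int_0^1|\psi|^2t\,dt$.

**(B3)** (van Trees inequality with a cosine-squared prior; Gill and Levit, 1995.) Consider a smooth family of nondegenerate Gaussian laws indexed by $|\theta|\le\theta_0$, with Fisher information at most $I_0$. Every estimator satisfies $\sup_\theta\mathbb E_\theta(\hat\theta-\theta)^2\ge(I_0+\pi^2/\theta_0^2)^{-1}$.

**(B4)** (Szegő's theorem for integrable symbols; Tyrtyshnikov and Zamarashkin, 1998.) The eigenvalues of $\Gamma_N$ are at least $f_*$. Their empirical distribution converges to the law of $f_H(\lambda)$, with $\lambda$ uniform on $(0,\pi)$.

### An extremal problem for polynomials

Let $\mathcal P_m$ be the space of sequences $F(k)=k^\alpha P(1/k)$, $k\ge1$, where $P$ is a real polynomial of degree at most $m$. Put
$$T=\tfrac13(2m)^{3/2},\qquad K=\lceil m/\log m\rceil,\qquad L=m^4 .$$
Both halves of Theorem 1 rest on the following result, in which $m\to\infty$.

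**Proposition.** *(i) Uniformly in $F\in\mathcal P_m$,*
$$F(K)^2\le(1+o(1))\frac{T^2}{4\alpha^2}\sum_{k=K+1}^L(\nabla F(k))^2 .$$
*(ii) Fix $D>4\alpha^2$. For all large $m$ there is $F_m\in\mathcal P_m$ such that*
$$F_m(1)=1+O(m^{-3}),\qquad\sum_{k\ge2}(\nabla F_m(k))^2\le\frac D{T^2},\qquad\sum_{k=2}^n|\nabla F_m(k)|\le Cn^\alpha\quad(n\ge2),$$
*and the coefficients of its polynomial are at most $(Cm)^m$ in absolute value.*

We pass from polynomials to entire functions, as in Bernstein's classical treatment of the approximation of $|x|^p$. Set $y_k=T/\sqrt k$. The elements of $\mathcal P_m$ are then the sequences
$$F(k)=f(y_k),\qquad f(y)=y^{-2\alpha}g(y), \tag{6}$$
where $g(y)=T^{2\alpha}P(y^2/T^2)$ is an even polynomial of degree at most $2m$.

Let $h_l=\sqrt2\,\Gamma(\frac{l+3}2)/\Gamma(\frac{l+2}2)$. This sequence increases, $h_l\sim\sqrt l$, and $h_lh_{l+1}=l+2$. By (B1), the polynomials $u_l=(h_0/h_l)^{1/2}p_l$ satisfy
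$$u_{l+1}=xh_lu_l-u_{l-1}.$$
Put $t_l=\frac12\sum_{j<l}h_j\sim l^{3/2}/3$, so that $t_{2m}\sim T$. The matrix $\left(\begin{smallmatrix}z&-1\\1&0\end{smallmatrix}\right)$ has norm $\exp(\operatorname{arsinh}(|z|/2))$. Hence for complex $x$,
$$|u_l(x)|\le e^{t_l|x|},\qquad|u_l(x)|\le\prod_{j<l}(1+h_j|x|). \tag{7}$$
Define $U_l(y)=(-1)^{\lfloor l/2\rfloor}u_l(y/T)$ and $Y=T/(2h_{3m})\asymp m$. Detailed asymptotics of these polynomials are known (Wu, Lin, Xu and Zhao, 2014). We prove directly the little that we need.

**Lemma 1.** *The following hold uniformly in $l\le3m$.*

*(a) $|U_l|+|U_l'|\le C$ on $[-Y,Y]$, and $|U_l(y_k)|\le Cy_k^{3/4}$ if $y_k\ge Y/2$.*

*(b) Locally uniformly on $\mathbb C$, $U_l(y)-\cos(t_ly/T)\to0$ for even $l$, and $U_l(y)-\sin(t_ly/T)\to0$ for odd $l$.*

*Proof.* (a) For real $|x|\le1/h_{3m}$ let
$$e_l=u_l^2+u_{l-1}^2-xh_lu_lu_{l-1}=u_{l+1}^2+u_l^2-xh_lu_{l+1}u_l\ \ge\ \tfrac12(u_{l+1}^2+u_l^2).$$
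Then $e_0=1$ and
$$e_{l+1}=e_l-x(h_{l+1}-h_l)u_{l+1}u_l\le\big(1+|x|(h_{l+1}-h_l)\big)e_l .$$
So $e_l\le\exp(1)$, and $|U_l|\le C$ on $[-2Y,2Y]$. Bernstein's inequality gives $|U_l'|\le Cl/Y\le C$ on $[-Y,Y]$. By orthonormality, $|U_l(y_k)|\le\mu_k^{-1/2}\le Ck^{3/4}$. If $y_k\ge Y/2$, then $k\le Cm\le C'y_k$.

(b) Let $x=y/T$. The vector $(U_{2j},U_{2j-1})^\top$ starts at $(1,0)^\top$, and at step $j$ it is multiplied by
$$\begin{pmatrix}1-x^2h_{2j}h_{2j+1}&-xh_{2j+1}\\xh_{2j}&1\end{pmatrix}.$$
This matrix differs from the rotation through the complex angle $x(t_{2j+2}-t_{2j})$ by $O(|x|(h_{2j+1}-h_{2j})+|x|^2h_{2j+1}^2)$. For bounded $y$ these errors sum to $O(1/m)$, and the products of the norms of the factors stay bounded. ∎

For small fixed $\tau>0$ take $l=2\lfloor m\tau^{2/3}\rfloor+1$ and define
$$Z_{m,\tau}(y)=\Big(\frac{U_l(y)}{yU_l'(0)}\Big)^{16}.$$
This even polynomial has degree at most $32m\tau^{2/3}$. Its zeros are real and its value at $0$ is $1$, so $Z_{m,\tau}(iv)\ge1$ for real $v$. By Lemma 1 it converges locally uniformly to $Z_\tau(y)=(\sin(\tau y)/(\tau y))^{16}$, and
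$$|Z_{m,\tau}|+|Z_{m,\tau}'|\le C(1+y)^{-16}\ \text{ on }[0,Y],\qquad|Z_{m,\tau}(y_k)|\le C(1+y_k)^{-4}\ \text{ for all }k. \tag{8}$$

Next we solve the limiting problem. Let $\mathcal G_s$ be the set of real even entire functions $g$ of exponential type at most $s$ for which $f(y)=y^{-2\alpha}g(y)\to1$ as $y\to+\infty$. Put
$$\mathcal E(g)=\frac12\int_0^\infty y^3f'(y)^2\,dy .$$

**Lemma 2.** *We have $\mathcal E\ge4\alpha^2$ on $\mathcal G_1$. For every $D>4\alpha^2$ there are $s\in(0,1)$ and $g\in\mathcal G_s$ such that $\mathcal E(g)<D$, and $f-1$ and $f'$ decay faster than every power of $y$.*

*Proof.* Let $\nu=-2\alpha\in(-1,0)$ and
$$\Theta(y)=\frac1\nu\Big(J_\nu(y)+\int_0^yJ_{\nu+1}(t)\,dt\Big).$$
Then $\Theta'=J_\nu/y$, $|\Theta(y)|\le C(1+y^\nu)$ and $\Theta(\infty)=1/\nu$. Also $y^{-\nu}\Theta$ is even and entire of type $1$.

Let $g\in\mathcal G_1$ have $\mathcal E(g)<\infty$. Applying (B2) to $q=yg'+\nu g=y^{1-\nu}f'$, we get
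$$yf'(y)=\int_0^1\psi(t)J_\nu(ty)\,t\,dt,\qquad\int_0^1\psi^2t\,dt=2\mathcal E(g).$$
It follows that
$$f(y)=\int_0^1\psi(t)\Theta(ty)\,t\,dt. \tag{9}$$
Indeed, the two sides have the same derivative. Each is $y^\nu$ times an entire function, and a nonzero constant is not of that form. Since $\int_0^1|\psi|t^{1+\nu}dt<\infty$, we may let $y\to\infty$ in (9) and obtain $\int_0^1\psi\,t\,dt=\nu$. The Cauchy–Schwarz inequality gives $\nu^2\le\mathcal E(g)$, with equality for $\psi\equiv2\nu$.

For the second claim, approximate $2\nu$ in $L^2(t\,dt)$ by $\psi\in C_c^\infty(0,1)$ with $\int\psi\,t\,dt=\nu$, and define $f$ by (9). The type of $g$ is then less than $1$. Repeated integration by parts, using $\partial_t(t^{\nu+1}J_{\nu+1}(ty))=yt^{\nu+1}J_\nu(ty)$ and its analogues of higher order, gives the decay of $f'$. The decay of $f-1$ follows. ∎

*Proof of Proposition (i).* Suppose the claim fails. Then for some $D\in(0,4\alpha^2)$ and infinitely many $m$ there is $F_m\in\mathcal P_m$ with $F_m(K)=1$ and $\sum_{k=K+1}^L(\nabla F_m(k))^2\le D/T^2$. Define $f_m,g_m$ by (6). By Cauchy–Schwarz,
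$$|f_m(y_k)-1|\le\sqrt D/y_k,\qquad K\le k\le L. \tag{10}$$
Fix a small $\tau$ and consider the odd polynomial
$$Q_m(y)=y\,g_m(y)\,Z_{m,\tau}(y)\prod_{j=1}^{K-1}\big(1-y^2/y_j^2\big).$$
Its degree $\ell$ is at most $2m(1+16\tau^{2/3}+o(1))\le3m$. The last product vanishes at $y_k$ for $k<K$, and lies in $[0,1]$ there for $k\ge K$. So (8) and (10) give $|Q_m(y_k)|\le C(1+y_k)^{-2}$ for all $k\le L$.

Let $\omega=\sum_{k\ge1}\mu_kQ_m(y_k)^2$. The terms with $k\le L$ contribute at most $C\sum_k k^{-3/2}(1+y_k)^{-4}\le C/T$. Expanding $Q_m(Tx)$ in the $p_l$ and using (7), we get
$$|Q_m(y)|^2\le\omega\sum_{l\le\ell}\frac{h_l}{h_0}|U_l(y)|^2\le C\omega T\,e^{2t_\ell|y|/T},\qquad y\in\mathbb C. \tag{11}$$
For $k>L$ we have $y_k\le1$. By (11), these $k$ contribute at most $C\omega TL^{-1/2}=o(1)\omega$ to $\omega$. Thus $\omega\le C/T$, and
$$|Q_m(y)|\le Ce^{t_\ell|y|/T},\qquad\limsup t_\ell/T\le s_\tau:=(1+16\tau^{2/3})^{3/2}.$$

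The product in $Q_m$ tends to $1$ locally uniformly, because $K/T\to0$. On the circles $\tau|y|=(j+\frac12)\pi$ we have $|\sin\tau y|\ge c$. So $(g_m)$ is bounded on each circle, and by the maximum principle and Montel's theorem a subsequence converges locally uniformly to an even entire function $g$. On the circles $|g(y)|\le C|y|^{15}e^{s_\tau|y|}$, so $g$ has type at most $s_\tau$. The argument applies to the same subsequence with every small $\tau$. Hence the type is at most $1$.

By (10), $|f(y)-1|\le\sqrt D/y$ for all $y>0$, so $g\in\mathcal G_1$. On a compact interval $[b_1,b_2]\subset(0,\infty)$ the nodes have indices in $(K,L]$ and spacings $y_{k-1}-y_k\sim y_k^3/(2T^2)$. Therefore
$$D\ge T^2\sum_{b_1\le y_k\le b_2}(\nabla F_m(k))^2\longrightarrow\frac12\int_{b_1}^{b_2}y^3f'(y)^2\,dy .$$
This gives $\mathcal E(g)\le D$, which contradicts Lemma 2. ∎

*Proof of Proposition (ii).* Take $g\in\mathcal G_s$ from Lemma 2. We first approximate $y^{2\alpha}$ and then correct the result towards $g$.

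*Step 1: approximation of $y^{2\alpha}$.* Fix a small $\tau_0$ with $16\tau_0\le s$ and $16\tau_0^{2/3}<1$. With $c_0=2\sin(\pi\alpha)/\pi$ we have $y^{2\alpha}=c_0\int_0^\infty\frac{y^2}{y^2+v^2}v^{2\alpha-1}dv$ for $y>0$. Following the classical interpolation formula for $|x|^p$, define
$$G_m(y)=c_0\int_0^\infty\frac{y^2}{y^2+v^2}\Big(1-\frac{Z_{m,\tau_0}(y)}{Z_{m,\tau_0}(iv)}\Big)v^{2\alpha-1}\,dv .$$
Since $y^2+v^2$ divides $Z_{m,\tau_0}(iv)-Z_{m,\tau_0}(y)$, this is an even polynomial of degree at most $2m$. For $y>0$,
$$y^{-2\alpha}G_m(y)=1-Z_{m,\tau_0}(y)I_m(y),\qquad I_m(y)=c_0\int_0^\infty\frac{y^{2-2\alpha}}{y^2+v^2}\,\frac{v^{2\alpha-1}\,dv}{Z_{m,\tau_0}(iv)}. \tag{12}$$
Here $0\le I_m\le1$ and $|I_m'(y)|\le2/y$.

Define $G$ in the same way from $Z_{\tau_0}$. For complex $y$, split the integrals at $v=|y|+1$. On the first part, Cauchy's estimate bounds the divided difference in the variable $y^2$. On the second part, $|y^2+v^2|\ge v^2-|y|^2$. These bounds show that $G_m\to G$ locally uniformly and that $G$ is entire of type at most $16\tau_0$.

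*Step 2: correction.* By Lemma 2 and the analogue of (12) for $G$, the function $\phi=y^{-2\alpha}(g-G)$ and its derivative are $O(y^{-16})$ as $y\to\infty$. The ordinary Paley–Wiener theorem gives $g(y)-G(y)=\int_0^s\chi(t)\cos(ty)\,dt$ with $\chi$ bounded. Put
$$A_m(y)=\int_0^s\chi(t)\,U_{2\lfloor mt^{2/3}\rfloor}(y)\,dt,\qquad g_m=G_m+Z_{m,\tau}A_m .$$
The polynomial $A_m$ has degree at most $2ms^{2/3}$, obeys the bounds of Lemma 1(a), and tends to $g-G$ locally uniformly. So for small $\tau$ the even polynomial $g_m$ has degree at most $2m$, and it tends to $g^\tau=g-(1-Z_\tau)(g-G)$.

We have $\int_0^\infty y^3(\phi^2+\phi'^2)\,dy<\infty$, where convergence at $0$ uses $\alpha<\frac12$. Also $0\le Z_\tau\le1$ and $|Z_\tau'|\le C\tau$ on $\mathbb R$. By dominated convergence, $\mathcal E(g^\tau)\to\mathcal E(g)$ as $\tau\to0$. Fix $\tau$ with $\mathcal E(g^\tau)<D$, and define $f_m$ and $F_m$ from $g_m$ by (6).

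*Step 3: estimates.* From (8), (12), Lemma 1(a) and the convergence of $g_m$ near $0$,
$$|f_m'(y)|\le Cy^{-2\alpha-1}(1+y)^{-14}\quad(0<y\le Y),\qquad|f_m(y_k)-1|\le Cm^{-3}\quad(y_k\ge Y/2). \tag{13}$$
In particular $F_m(1)=1+O(m^{-3})$. The $O(m)$ indices with $y_k\ge Y/2$ contribute $O(m^{-5})=o(T^{-2})$ to $\sum(\nabla F_m(k))^2$. All other indices satisfy $k\ge cm$ and $y_{k-1}\le Y$. Uniformly over them,
$$T^2(\nabla F_m(k))^2\le T^2(y_{k-1}-y_k)\int_{y_k}^{y_{k-1}}f_m'^2\,dy\le\frac{1+o(1)}2\int_{y_k}^{y_{k-1}}y^3f_m'^2\,dy .$$
Dominated convergence, justified by (13), gives $\limsup T^2\sum_{k\ge2}(\nabla F_m(k))^2\le\mathcal E(g^\tau)<D$. Integrating (13) gives $\sum_{k=2}^n|\nabla F_m(k)|\le C(1+y_n^{-2\alpha})\le Cn^\alpha$.

The last bound shows that $|P(1/k)|\le C$ for every $k$. So $P(x^2)$ has norm at most $C$ in $L^2(\mu)$. Expanding it in the $p_l$ and using the second bound in (7), we get $|P|\le(Cm)^m$ on the unit circle. Cauchy's estimates bound the coefficients. ∎

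### Appendix: Lower bound

We construct an asymptotically hardest one-dimensional subfamily, in the spirit of Donoho and Liu (1991). Fix $D>4\alpha^2$ and $0<b<1-H-\beta$. Let $m=\lfloor b\log N/\log\log N\rfloor$, so that $m^m=N^{b+o(1)}$. Take $F_m(k)=\sum_jP_jk^{\alpha-j}$ from Proposition (ii), with $P_j=0$ for $j>m$.

*Step 1: a correlation profile that reproduces $F_m$.* Let $M=\lceil m\sqrt{\log m}\rceil$ and $\delta=\exp(-2\sqrt{\log m})$. For $k\ge1$ and $0\le u<1$,
$$(k-u)^\alpha=\sum_{j\ge0}b_ju^jk^{\alpha-j},\qquad b_j=(-1)^j\binom\alpha j,\qquad c(1+j)^{-2}\le|b_j|\le1 .$$
Let $\varphi(t)$ be $t(1-t)$ times the polynomial of degree at most $M$ for which
$$\int_0^1\varphi(t)\,t^j\,dt=\frac{P_j}{c_Hb_j\delta^j},\qquad0\le j\le M .$$
The orthonormal Jacobi polynomial of degree $i$ for the weight $t(1-t)$ has coefficients of absolute sum at most $C^{i+1}$. Expanding in this basis, we find that on $[0,1]$
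$$|\varphi|+|\varphi'|\le C^M(Cm)^m\delta^{-m}=m^{(1+o(1))m}.$$
Define $r(u)=\delta^{-1}\varphi(u/\delta)$ on $[0,\delta]$ and $r=0$ on $[\delta,1]$. Extend $r$ with period $1$. It vanishes at the integers, and its Lipschitz constant is at most $N^{b+o(1)}$.

Put $\tilde F(k)=c_H\int_0^1r(u)(k-u)^\alpha du$. The terms $j\le M$ of the binomial series give exactly $F_m(k)$. Since $\delta^M\le m^{-2m}$, for large $m$ we have
$$|\tilde F(k)-F_m(k)|\le c_H\sup|\varphi|\sum_{j>M}\delta^jk^{\alpha-j}\le e^{-m}k^{-2},\qquad k\ge1. \tag{14}$$

*Step 2: the subfamily.* Fix $v\in(v_0,v_1)$. For $|\theta|\le\theta_0=m^2N^{-1/2}$ set
$$\sigma^2=v(1+\theta),\qquad\rho_t=\lambda\,r(Nt),\qquad\lambda=-\frac\theta{2\varepsilon(1+\theta)} .$$
Then $|\lambda|\le m^2N^{H-1}$, and
$$|\rho_t-\rho_s|\le N^{H-1+b+o(1)}\min(1,N|t-s|)\le N^{H-1+\beta+b+o(1)}|t-s|^\beta .$$
So both $\sup|\rho|$ and the Hölder constant tend to zero. Let $W'$ be a Brownian motion independent of $W$, and let $B=\int\rho\,dW+\int(1-\rho^2)^{1/2}dW'$. For large $N$ this defines a Gaussian coupling in $\mathcal A_\beta$ with $|\rho|\le\rho_0$.

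For this coupling, $\mathbb E\,\xi_j\eta_{j+k}=\lambda\int_0^1r(u)\kappa(k+1-u)\,du$. This equals $0$ for $k<0$, $\lambda\tilde F(1)$ for $k=0$, and $\lambda\nabla\tilde F(k+1)$ for $k\ge1$. Thus
$$\mathbb E(\xi\eta^\top+\eta\xi^\top)=2\lambda(I+\Delta),$$
where $\Delta$ is the symmetric Toeplitz matrix with diagonal $\tilde F(1)-1$ and $k$th off-diagonal $\frac12\nabla\tilde F(k+1)$. By Proposition (ii) and (14),
$$\|\Delta\|_F^2\le(1+o(1))\frac{ND}{2T^2},\qquad\|\Delta\|\le CN^\alpha .$$
The vector $X$ has mean $-v(1+\theta)d$ and covariance
$$\Sigma_\theta=v\big[I+(1+\theta)\varepsilon^2\Gamma_N-\theta\Delta\big].$$
The correlation has cancelled the term $\theta I$ produced by the change of volatility.

*Step 3: information.* Since $\theta_0\|\Delta\|\to0$, we have $\Sigma_\theta\ge v(1-o(1))I$. By (2), $\varepsilon^2\|\Gamma_N\|_F\le C\varepsilon\sqrt N=o(\sqrt N/T)$. Hence, uniformly in $\theta$, the Fisher information is
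$$\tfrac12\big\|\Sigma_\theta^{-1/2}(\partial_\theta\Sigma_\theta)\Sigma_\theta^{-1/2}\big\|_F^2+v^2d^\top\Sigma_\theta^{-1}d\le\frac{1+o(1)}2\|\varepsilon^2\Gamma_N-\Delta\|_F^2+C\le(1+o(1))\frac{ND}{4T^2}.$$
Also $\theta_0^{-2}=N/m^4=o(N/T^2)$. We apply (B3) to $\hat\theta=\hat v/v-1$, noting that $\hat v/\sigma^2-1=(\hat\theta-\theta)/(1+\theta)$. This gives
$$R_N(\mathcal A_\beta)\ge(1+o(1))\frac{4T^2}{DN}=(1+o(1))\frac{32\,b^3}{9DN}\Big(\frac{\log N}{\log\log N}\Big)^3 .$$
Letting $D\downarrow4\alpha^2$ and $b\uparrow1-H-\beta$ proves the lower bound of Theorem 1.

For Theorem 2, take $\rho=0$ and $\sigma^2=v(1+\theta)$ with $|\theta|\le N^{-1/4}$. The information is $\frac N2(1+\theta)^{-2}+O(1)$, so (B3) gives $R_N(\mathcal A_\beta)\ge(2+o(1))/N$. ∎

### Appendix: Upper bound

**Lemma 3.** *Let $L\le N/2$ and $\Lambda\neq0$. For every adapted coupling,*
$$\Lambda\Big(\frac{\hat v_a}{\sigma^2}-1\Big)=M_N+2\varepsilon\int_0^1\bar\rho(u)\Psi(u)\,du+\zeta_N,\qquad\|\zeta_N\|_2\le\frac{C\varepsilon}{\sqrt N}\sum_{k=0}^L|a_k|,$$
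*where $\bar\rho(u)=\frac1n\sum_{j=1}^n\rho_{(j-u)/N}$ and*
$$M_N=\frac1n\sum_{j=1}^n\Big(\xi_j^2-1+2\sum_{k=1}^La_k\xi_j\xi_{j+k}\Big),\qquad\mathbb EM_N^2=\frac1n\Big(2+4\sum_{k=1}^La_k^2\Big).$$
*If the coupling lies in $\mathcal A_\beta$ and $\int_0^1\Psi=0$, the middle term has $L^2$ norm at most $4\varepsilon N^{-\beta}\sup|\Psi|$.*

*Proof.* Fix $0\le k\le L$ and expand $\sigma^{-2}\sum_{j\le n}X_jX_{j+k}$. By (2), the terms containing $d$ have $L^2$ norm at most $C$. The sum $\varepsilon^2\sum_j(\eta_j\eta_{j+k}-\gamma_k)$ has variance at most $2\varepsilon^4\|\Gamma_N\|_F^2\le C\varepsilon^2N$. These bounds use only the marginal laws of $\xi$ and $\eta$.

For the cross terms, let $\bar B_t=\sqrt NB_{t/N}$ and $\bar W_t=\sqrt NW_{t/N}$. Then $\xi_j=\bar B_j-\bar B_{j-1}$ and $\eta_j=\int\kappa(j-t)\,d\bar W_t$. Put
$$\Phi(s,t)=\sum_{j\le n}1_{(j-1,j]}(s)\,\kappa(j+k-t).$$
Itô's product rule gives
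$$\sum_{j\le n}\xi_j\eta_{j+k}=n\int_0^1\bar\rho(u)\kappa(k+u)\,du+\iint_{s<t}\Phi\,d\bar B_s\,d\bar W_t+\iint_{t<s}\Phi\,d\bar W_t\,d\bar B_s .$$
The kernel $\Phi$ is deterministic, and $\iint\Phi^2=n$ because $\int\kappa^2=1$. Two applications of the Itô isometry bound each iterated integral by $\sqrt n$ in $L^2$, whatever the process $\rho$ is.

The sum $\sum_j\xi_{j+k}\eta_j$ is treated in the same way. For $k\ge1$ its bracket term is zero, since $\kappa$ vanishes on $(-\infty,0]$. Multiplying by the weights, summing over $k$ and dividing by $n$ gives the expansion. The formula for $\mathbb EM_N^2$ follows from the orthogonality of its summands. For the last claim, replace $\bar\rho(u)$ by $\bar\rho(u)-\bar\rho(0)$ and use (1). ∎

Now let $\beta<1-H$ and take $m$ from (4). Since $\log K\sim\log m$,
$$m\sim(1-H-\beta)\frac{\log N}{\log\log N},\qquad\frac{T^2}{\alpha^2N}\sim V_N .$$
By Proposition (i), the map $(\nabla F(k))_{K<k\le L}\mapsto-F(K)$, $F\in\mathcal P_m$, is a well-defined linear functional on a subspace of $\mathbb R^{L-K}$. Its norm is at most $(1+o(1))T/(2\alpha)$. So (5) is solvable, and its least-norm solution satisfies
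$$\sum_{k>K}a_k^2\le(1+o(1))\frac{T^2}{4\alpha^2},\qquad\sum_{k>K}|a_k|\le Cm^4 .$$

Suppose for a moment that $a_1=1$. With $F_u(k)=(k+u)^\alpha$, telescoping gives
$$\Psi(u)=c_H\Big(F_u(K)+\sum_{k=K+1}^La_k\nabla F_u(k)\Big).$$
By (5), the bracket vanishes when $F_u$ is replaced by an element of $\mathcal P_m$. By the binomial series, $F_u$ is within $2K^{-m}$ of such an element on $k\ge K$, uniformly in $u\in[0,1]$. Hence, by (4),
$$\sup|\Psi|\le Cm^4K^{-m}\le CN^{-(1-H-\beta)} .$$
The actual weight $a_1$ differs from $1$ by $-\int_0^1\Psi\big/\int_0^1\kappa(1+u)\,du$. This change is $o(1)$, preserves the last bound, and makes $\int_0^1\Psi=0$.

In Lemma 3 we now have $\Lambda=1+O(\varepsilon^2m^4)\to1$. The middle term and $\zeta_N$ are both $O(N^{-1/2})=o(V_N^{1/2})$ in $L^2$. Since $K=o(T^2)$, we also have $\mathbb EM_N^2\le(1+o(1))V_N$. These bounds are uniform over $\sigma^2\in[v_0,v_1]$ and $\mathcal A_\beta$, which proves the upper bound of Theorem 1.

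The lower bound then forces $\mathbb EM_N^2\sim V_N$. The variable $nM_N$ is a centred quadratic form in independent standard normal variables. Its symmetric matrix has operator norm at most $Cm^4$ and Frobenius norm at least $\sqrt n$. After diagonalisation, Lindeberg's theorem gives $V_N^{-1/2}M_N\to\mathcal N(0,1)$. The law of $M_N$ depends neither on $\sigma$ nor on the coupling, so the proof of Theorem 1 is complete.

For Theorem 2, take $L=1$ and $a_1=-1/(2^{\alpha+1}-2)$, so that $\int_0^1\Psi=0$. Lemma 3 gives $\|\hat v_a/\sigma^2-1\|_2\le C(N^{-1/2}+N^{1/2-H-\beta})$ for large $N$. This is $O(N^{-1/2})$ when $\beta\ge1-H$. ∎

### Appendix: Arbitrary couplings

Let $s_1^2\le\dots\le s_N^2$ be the eigenvalues of $\Gamma_N$. We use coordinates in a corresponding orthonormal eigenbasis.

*Upper bound.* Let $\Pi$ be the projection on the first $n=\lceil N/\log N\rceil$ coordinates, and let $\hat v=|\Pi X|^2/n$. By (B4), $s_n^2\to f_*$. Write $\Pi X/\sigma=\Pi\xi+\zeta$, where $\zeta=\varepsilon\Pi\eta-\sigma\Pi d$. Then
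$$\big\|\,|\Pi\xi|\,\big\|_4=(n^2+2n)^{1/4},\qquad\big\|\,|\zeta|\,\big\|_4\le\varepsilon s_n(n^2+2n)^{1/4}+C .$$
Since $n^{-1/2}=o(\varepsilon)$, Hölder's inequality gives, uniformly over all couplings,
$$\Big\|\frac{\hat v}{\sigma^2}-1\Big\|_2\le\sqrt{\frac2n}+\frac2n\big\|\,|\Pi\xi|\,\big\|_4\,\big\|\,|\zeta|\,\big\|_4+\frac1n\big\|\,|\zeta|\,\big\|_4^2\le(2+o(1))\,\varepsilon\sqrt{f_*}.$$

*Lower bound.* Put $w=\varepsilon\sqrt{f_*}$, $w_i=\varepsilon s_i$ and $\sigma_\pm=\sqrt v/(1\mp w)$, with $v\in(v_0,v_1)$. By (2) and (B4), $w\le w_i\le C\le1/w$ for large $N$. Hence $|1-w_i|/(1+w_i)\le(1-w)/(1+w)$, and so
$$\sigma_+|1-w_i|\le\sigma_-(1+w_i)\le\sigma_+(1+w_i).$$
We can therefore choose $c_i\in[-1,1]$ with $\sigma_+^2(1+2c_iw_i+w_i^2)=\sigma_-^2(1+w_i)^2$.

Let the pairs of $i$th coordinates of $\xi$ and $\eta$ be Gaussian and independent over $i$. Give them correlation $1$ when $\sigma=\sigma_-$ and correlation $c_i$ when $\sigma=\sigma_+$. Both laws extend to couplings, by drawing each path from its conditional law given its own increments.

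The two resulting laws of $X$ are Gaussian with the same covariance, which is at least $\sigma_-^2I$. Their means differ by a vector of norm $(\sigma_+^2-\sigma_-^2)|d|=O(\varepsilon)$. So their total variation distance tends to zero. For every real $x$,
$$\tfrac12(x-\sigma_+^2)^2+\tfrac12(x-\sigma_-^2)^2\ge\tfrac14(\sigma_+^2-\sigma_-^2)^2\sim4w^2v^2 .$$
Integrating against the minimum of the two densities gives $R_N(\mathcal C)\ge(4+o(1))f_*\varepsilon^2$. This proves Theorem 3. ∎
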